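\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\wt}{\operatorname{wt}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Inertial randomized Kaczmarz algorithms for coherent linear systems with an unknown sparse preconditioner}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that an inertial Kaczmarz algorithm can compete with the best sparse preconditioner without knowing its entries or its pattern. Let $A$ have $n$ linearly independent rows, fix $s\ge3$, and let $\gamma_s$ be the best condition number of $G=AA^\top$ attainable with a preconditioner $B^\top B$, where $B$ has at most $s$ nonzero entries per row. Given $G$, the system is solved in $\tO(n^2\sqrt{\gamma_s})$ operations after a setup of $\tO(n^{\omega-(\omega-2)/(s-1)})$ operations, where $\omega\in(2,3]$ is any attainable exponent of matrix multiplication. For $s=3$ the setup can be reduced to $O(n^2\log^3n)$. If $A$ is square and $G$ is not given, the total cost is $\tO(n^{\omega-(\omega-2)^2/(s+\omega-3)}\sqrt{\gamma_s})$. The bounds hold with high probability in exact arithmetic, and depend only polylogarithmically on the accuracy and on a known bound for the condition number of $G$.
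\end{abstract}

\noindent{\bf Keywords:} System of linear equations, randomized Kaczmarz algorithm, inertial extrapolation, coherence, sparse approximate inverse, factor width.

\section{Introduction}

Equip $\R^d$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We seek the minimum norm solution $x^\dag$ of a consistent system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in\R^{n\times d}$ has rows $a_1^\top,\dots,a_n^\top$. The randomized Kaczmarz algorithm \cite{SV} projects the iterate onto one randomly chosen hyperplane $\langle a_i,x\rangle=b_i$ at a time. It is slow when the rows are coherent, that is, strongly correlated.

The two-subspace method of Needell and Ward \cite{NW} counters this by orthogonalizing two rows before projecting. He, Wang and Dong \cite{HWD} interpreted the orthogonalization as an inertial extrapolation and applied it at every step. Their multi-step inertial algorithm projects onto the intersection of the two most recent hyperplanes \cite{SHZX}, and it satisfies the following estimate.

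\begin{theorem}[\cite{HWD}]
Suppose that no two rows are parallel and that $x^0$ lies in the row space of $A$. Let $\delta(A)$ be the smallest absolute cosine between two rows, let $\alpha=\max_i(\|A\|_F^2-\|a_i\|^2)$, and let $\lambda$ be the smallest nonzero eigenvalue of $A^\top A$. Then
$$
\E\|x^{k+1}-x^\dag\|^2\le\Big(1-\frac{\lambda}{\alpha(1-\delta(A)^2)}\Big)^k\Big(1-\frac{\lambda}{\|A\|_F^2}\Big)\|x^0-x^\dag\|^2 .
$$
\end{theorem}

The gain comes from a correlation shared by all pairs of rows. A system may instead contain order $n$ different near-dependencies, each among a few rows and each at its own scale. This raises a question: can one efficiently remove \emph{all} the ill-conditioning that is removable by combining a few rows at a time?

To make the question precise, let $G=AA^\top$ be positive definite and define
\begin{equation}\label{gamma}
\gamma_s=\inf_B\frac{\lambda_{\max}(B^\top BG)}{\lambda_{\min}(B^\top BG)} .
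\end{equation}
Here $B$ has $n$ columns, rank $n$, any number of rows, and at most $s$ nonzero entries in each row. The matrices $B^\top B$ are those of factor width at most $s$ \cite{BCPT}. They include factorized sparse approximate inverses with $s$ entries per row \cite{KY} and additive Schwarz preconditioners with blocks of size $s$. For example, $\gamma_s=1$ in each of the following cases:
\begin{itemize}
\item $A^{-1}$ has at most $s$ nonzero entries per row;
\item $G^{-1}$ is assembled from positive semidefinite element matrices of order at most $s$;
\item $G$ is the covariance of a linear Gaussian network with at most $s-1$ parents per node.
\end{itemize}
If a nearly optimal $B^\top B$ were known, preconditioned conjugate gradients would need $O(n^2\sqrt{\gamma_s}\log(1/\varepsilon))$ operations. The obstacle is that each row of $B$ has order $n^s$ possible supports. Already for $s=3$, listing them costs as much as Gaussian elimination.

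The closest earlier result is due to Jambulapati et al.\ \cite{JLMSST}. They solve systems in inverses of symmetric M-matrices, for which $\gamma_2=1$, in $\tO(n^2)$ operations. Their general framework processes an explicit dictionary of candidate terms, which here would have to cover all the supports. Another line of work removes a group of large singular values by block projections or low-rank preconditioning \cite{XXZ,DNRY,DS}. With $r$ outliers and an otherwise bounded condition number, it reaches the cost $\tO(n^2+r^\omega)$ \cite{DS}. Neither result improves on $n^\omega$ for the class $\gamma_3=1$; see Remark \ref{sep}.

This paper has three aims: to attain the $\sqrt{\gamma_s}$ rate for every fixed $s$ after a setup cheaper than matrix multiplication, to make the setup nearly linear in the size of $G$ when $s=3$, and to dispense with $G$. They are met by the following theorem.

\begin{theorem}\label{main}
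Fix $s\ge3$, and fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Suppose that $G$ is positive definite and that an upper bound $\kappa$ for its condition number is known. For $0<\varepsilon<1$, randomized algorithms in exact arithmetic find $x$ with $\|x-x^\dag\|\le\varepsilon\|x^\dag\|$ at the following costs, with probability $1-O(1/n)$.
\begin{enumerate}
\item[{\rm(i)}] If $G$ is given, a setup independent of $b$ takes $\tO\big(n^{\omega-\frac{\omega-2}{s-1}}\big)$ operations, and the solve then takes $\tO(n^2\sqrt{\gamma_s})$ operations.
\item[{\rm(ii)}] If $G$ is given and $s=3$, the setup in {\rm(i)} can be replaced by one that takes $O(n^2\log^3n)$ operations and uses no fast matrix multiplication.
\item[{\rm(iii)}] If $A$ is square and is given instead of $G$, the total cost is $\tO\big(n^{\omega-\frac{(\omega-2)^2}{s+\omega-3}}\sqrt{\gamma_s}\big)$.
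\end{enumerate}
The value of $\gamma_s$ need not be known. In {\rm(i)} and {\rm(ii)} the output is a vector $y$ with $x=A^\top y$.
\end{theorem}

Parts (i) and (ii) never access $A$. They therefore solve any positive definite system $Gy=b$ to relative accuracy $\varepsilon$ in the energy norm. Whenever $\gamma_s=n^{o(1)}$ for some fixed $s$, all three bounds are polynomially below $n^\omega$. With classical matrix multiplication, the exponents in (i) and (iii) are $3-\frac1{s-1}$ and $3-\frac1s$.

Section 2 collects the tools. Section 3 presents an inertial algorithm driven by lists of small groups of rows. Section 4 constructs such lists for every $s$ and proves (i) and (iii). Section 5 gives the faster construction for $s=3$ and proves (ii).

\section{Preliminaries}

The following notation is used.
\begin{itemize}
\item For $S\subseteq[n]=\{1,\dots,n\}$, $V_S=\operatorname{span}\{a_i:i\in S\}$, $P_S$ is the orthogonal projector onto $V_S$, and $Q_S=\mathrm{Id}-P_S$. The row space is $V=V_{[n]}$.
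\item $G_S$ is the principal submatrix of $G$ indexed by $S$, and $\det G_\emptyset=1$.
\item $\tO$ hides powers of $\log(n\kappa/\varepsilon)$. These powers and all constants may depend on $s$ and $\omega$.
\end{itemize}
Two assumptions are in force from now on.
\begin{enumerate}
\item[(H1)] $3\le s\le n$, and $G$ is positive definite with condition number at most $\kappa$.
\item[(H2)] Real arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers have unit cost.
\end{enumerate}
A product of two matrices with dimensions $n,n,q$ in any order, $q\le n$, costs $O(n^2q^{\omega-2})$ by splitting into square blocks. A Cholesky factor of order $q$ and its inverse cost $O(q^\omega)$ by block recursion.

Put $\gamma=2\gamma_s\le2\kappa$. The first lemma is the only way in which $\gamma_s$ enters the analysis.

\begin{lemma}\label{frame}
There are finitely many vectors $v_t\in V_{S_t}$, with $1\le|S_t|\le s$, such that
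$$
\|e\|^2\le\sum_t\langle v_t,e\rangle^2\le\gamma\|e\|^2,\qquad\forall e\in V.
$$
Moreover, $\sum_t\|\Pi v_t\|^2\le\gamma\operatorname{rank}\Pi$ for every orthogonal projector $\Pi$ onto a subspace of $V$.
\end{lemma}

\begin{proof}
Take the nonzero rows of $BA$ for a suitably scaled $B$ whose ratio in \eqref{gamma} is at most $\gamma$. For the last claim, sum the upper bound over an orthonormal basis of the range of $\Pi$.
\end{proof}

The next lemma is the standard combination of CountSketch \cite{CCF} with bit tests \cite{CM}.

\begin{lemma}\label{sketch}
Let $H\ge1$, $K\ge2$, $0<\delta\le1/2$ and $\lambda=\log_2(K/\delta)$. There is a random matrix $\Phi$ with $K$ columns, $O(H\lambda^3)$ rows and $O(\lambda^2)$ nonzero entries per column, and a decoder that turns $\Phi y$ into $O(H\lambda^2)$ indices in $O(H\lambda^3)$ operations. For each fixed $y$ with $\|y\|^2\le H$, these indices include every $i$ with $|y_i|\ge1$, with probability at least $1-\delta$.
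\end{lemma}

\begin{proof}
Encode indices by $h=\lceil\log_2K\rceil$ bits. Give each index an independent random sign and a random bucket among $\lceil8Hh\rceil$. For each bucket, bit position and bit value, record the signed sum of the corresponding entries of $y$.

Fix $i$ with $|y_i|\ge1$. The contributions of the other indices to the $2h$ sums of its bucket have expected total square at most $1/8$. With probability at least $1/2$ they are all below $1/2$ in modulus. In that case, at each position, the sum of larger modulus reveals the bit of $i$. Decode every bucket in this way, and use $\lceil\lambda\rceil$ independent repetitions.
\end{proof}

We also need a familiar smoothness property of $\ell_p$ norms.

\begin{lemma}\label{smooth}
Let $p\ge2$. For a tuple $z=(z_1,\dots,z_N)$ of vectors, put $|z|_p=(\sum_l\|z_l\|^p)^{1/p}$ and $\psi(z)=\frac12|z|_p^2$. With $1/p+1/p'=1$,
$$
\frac{|\nabla\psi(z')-\nabla\psi(z)|_{p'}^2}{2(p-1)}\le\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle\le\frac{p-1}2|z'-z|_p^2 .
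$$
\end{lemma}

\begin{proof}
The function $\psi$ is convex and continuously differentiable. For $z\ne0$, concavity of $r\mapsto r^{2/p}$ and H\"older's inequality give
$$
\psi''(z)[v,v]\le(p-1)|z|_p^{2-p}\sum_l\|z_l\|^{p-2}\|v_l\|^2\le(p-1)|v|_p^2 .
$$
This proves the right inequality. The function $\psi-\langle\nabla\psi(z),\cdot\rangle$ is minimized at $z$. Minimizing its quadratic upper bound around $z'$ proves the left inequality.
\end{proof}

\section{Multi-step inertial randomized Kaczmarz algorithm with lists}

We work with an extended system $\tilde Ax=\tilde b$, where $\tilde A=EA$, $\tilde b=Eb$, and $E$ is a known matrix with $\tilde n=\tO(n)$ rows. A \emph{row projector} is the orthogonal projector $\Pi$ onto the span of at most $s$ independent rows of $\tilde A$. If these rows are indexed by $C$, then
\begin{equation}\label{res}
\Pi(x-x^\dag)=\tilde A_C^\top(\tilde A_C\tilde A_C^\top)^{-1}(\tilde A_Cx-\tilde b_C),
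\end{equation}
which is computable without $x^\dag$.

Let $0<\theta\le1/n$. Lists $\mathcal L_1,\dots,\mathcal L_m$, each with at most $N$ row projectors, form a \emph{$\theta$-family} if
\begin{equation}\label{family}
\frac1m\sum_{j=1}^m\max_{\Pi\in\mathcal L_j}\|\Pi e\|^2\ge\theta\|e\|^2,\qquad\forall e\in V,
\end{equation}
where an empty maximum is zero. Put $p=2+2\ln N$ and $L=3p$, so that $N^{2/p}\le3$. With $e=x-x^\dag$, define
$$
\phi_j(x)=\Big(\sum_{\Pi\in\mathcal L_j}\|\Pi e\|^p\Big)^{1/p},\qquad
d_{j,\Pi}(x)=\Big(\frac{\|\Pi e\|}{\phi_j(x)}\Big)^{p-2}\Pi e,
$$
where $d_{j,\Pi}(x)=0$ if $\Pi e=0$. Finally, let
$$
f(x)=\frac1{2m}\sum_j\phi_j(x)^2,\qquad\text{so that}\qquad\nabla f(x)=\frac1m\sum_j\sum_{\Pi\in\mathcal L_j}d_{j,\Pi}(x).
$$

\begin{algo}[Multi-step inertial randomized Kaczmarz algorithm with lists]\label{A1}\

\noindent\textbf{Input:} $\tilde b$, a $\theta$-family, and $\tilde A$ or its Gram matrix.

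\noindent\textbf{Step 0:} Take $z^0=w^0\in V$. Set $\tau=\sqrt{n\theta/(4L)}$, $\beta=\tau/n$, $\eta=1/(4L)$ and $k=0$.

\noindent\textbf{Step 1:} Form the inertial point
$$
u^k=\frac{\tau(1-\beta)z^k+(1-\tau)w^k}{1-\tau\beta}.
$$
\textbf{Step 2:} Select $j$ uniformly. For $\Pi\in\mathcal L_j$ let $c_\Pi=d_{j,\Pi}(u^k)-d_{j,\Pi}(w^k)$, and let $\sigma=\sum_\Pi\|c_\Pi\|$. Select $\Pi$ with probability $\|c_\Pi\|/\sigma$ and set
$$
g^k=\nabla f(w^k)+\sigma c_\Pi/\|c_\Pi\| .
$$
If $\sigma=0$, set $g^k=\nabla f(w^k)$.

\noindent\textbf{Step 3:} Set $z^{k+1}=(1-\beta)z^k+\beta u^k-(\eta/\tau)g^k$. Independently, set $w^{k+1}=u^k-\eta g^k$ with probability $1/n$, and $w^{k+1}=w^k$ otherwise. Increase $k$ and go to Step 1.
\end{algo}

\begin{remark}\label{cost}
(i) The coupling of the three sequences is that of accelerated variance reduction \cite{AZ,Li}. The selection of $\Pi$ is the ``sampling from the difference'' of \cite{CJST}.

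(ii) For a projector onto two rows, $x\mapsto x-\Pi(x-x^\dag)$ is the step of \cite{NW,HWD}. Taking this step with the best member of a random list, as in the sampling Kaczmarz--Motzkin method \cite{DHN}, contracts the mean squared error by $1-\theta$. Algorithm \ref{A1} accelerates that iteration.

(iii) If $\tilde G=\tilde A\tilde A^\top$ is available, represent each vector as $\tilde A^\top y$ and store $y$ and $\tilde Gy$. By \eqref{res}, an iteration costs $O(N+\tilde n)$. The gradient is recomputed only when $w^k$ changes, at cost $O(mN+\tilde n^2)$. For $m,N=\tO(n)$, the average cost per iteration is thus $\tO(n)$.
\end{remark}

Write $D(w,u)=f(w)-f(u)-\langle\nabla f(u),w-u\rangle\ge0$, and let $\E_k$ denote expectation given the first $k$ iterations.

\begin{lemma}\label{props}
The following statements hold for $x,u,w\in V$:
\begin{enumerate}
\item[{\rm(i)}] $\frac\theta2\|x-x^\dag\|^2\le f(x)\le\frac32\|x-x^\dag\|^2$ and $\langle\nabla f(x),x-x^\dag\rangle=2f(x)$;
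\item[{\rm(ii)}] $D(w,u)\le\frac L2\|w-u\|^2$;
\item[{\rm(iii)}] $\E_kg^k=\nabla f(u^k)$ and $\E_k\|g^k-\nabla f(u^k)\|^2\le2LD(w^k,u^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|(\Pi v)_{\Pi\in\mathcal L_j}|_p^2\le3\|v\|^2$ for every $v$. Together with \eqref{family} and the homogeneity of $f$ in $x-x^\dag$, this gives (i). Together with the right inequality of Lemma \ref{smooth}, it gives (ii).

Unbiasedness follows from Step 2, and the variance is at most $\E_k\sigma^2$. H\"older's inequality gives $\sigma^2\le3|(c_\Pi)_\Pi|_{p'}^2$. The vectors $d_{j,\Pi}(x)$ are the blocks of $\nabla\psi$ at $(\Pi(x-x^\dag))_{\Pi\in\mathcal L_j}$. The left inequality of Lemma \ref{smooth}, averaged over $j$, now gives (iii).
\end{proof}

\begin{theorem}\label{rate}
For a $\theta$-family, Algorithm \ref{A1} satisfies
$$
\E\|z^k-x^\dag\|^2\le\frac4\theta\Big(1-\sqrt{\frac{\theta}{4Ln}}\Big)^k\|z^0-x^\dag\|^2 .
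$$
\end{theorem}

\begin{proof}
All iterates lie in $V$, and $\tau\le1/2$. Drop the superscript $k$, and put $\bar z=(1-\beta)z+\beta u$ and $c=2L\tau^2=n\theta/2$. Step 1 says that $u=\tau\bar z+(1-\tau)w$. By Lemma \ref{props}(ii) and (iii),
\begin{align*}
\E_kf(u-\eta g)&\le f(u)-\eta\|\nabla f(u)\|^2+\tfrac{L\eta^2}2\E_k\|g\|^2\\
&\le f(u)-\tfrac\eta2\E_k\|g\|^2+(1-\tau)D(w,u),
\end{align*}
where we used $2L\eta=1/2\le1-\tau$. Step 3 gives
$$
c\,\E_k\|z^{k+1}-x^\dag\|^2=c\|\bar z-x^\dag\|^2-\tau\langle\nabla f(u),\bar z-x^\dag\rangle+\tfrac\eta2\E_k\|g\|^2 .
$$
Add these relations. Since $(1-\tau)(w-u)+\tau(\bar z-x^\dag)=\tau(u-x^\dag)$, Lemma \ref{props}(i) yields
\begin{align*}
\E_k\big[f(u-\eta g)+c\|z^{k+1}-x^\dag\|^2\big]&\le(1-\tau)f(w)+c\|\bar z-x^\dag\|^2-\tau f(u)\\
&\le(1-\tau)f(w)+(1-\beta)c\|z-x^\dag\|^2 .
\end{align*}
The last step uses convexity of the squared norm and $c\beta=\tau\theta/2$. Hence $\Psi_k=nf(w^k)+c\|z^k-x^\dag\|^2$ satisfies $\E_k\Psi_{k+1}\le(1-\beta)\Psi_k$. The claim follows from $\Psi_0/c\le(3/\theta+1)\|z^0-x^\dag\|^2$.
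\end{proof}

\begin{remark}\label{doubling}
The value of $\theta$ need not be known. For $\theta'=4^{-i}/n$, $i=0,1,\dots$, run Algorithm \ref{A1} from zero with $\theta'$ in place of $\theta$, for $\lceil\beta^{-1}\ln(4n\kappa^2/(\theta'\varepsilon^2))\rceil$ iterations. Accept the result $z$ if $\|Az-b\|\le\varepsilon\|b\|/\sqrt\kappa$. This test implies $\|z-x^\dag\|\le\varepsilon\|x^\dag\|$, and it is implied by $\|z-x^\dag\|\le\varepsilon\|x^\dag\|/\kappa$.

By Markov's inequality, the first run with $\theta'\le\theta$ is accepted with probability at least $1-1/n$. In our applications $1/\theta$ is polynomial in $n\kappa$, so $\tO(\sqrt{n/\theta})$ iterations suffice in total. By Chernoff's bound, they involve $\tO(1/\sqrt{n\theta})$ gradient computations with probability $1-O(1/n)$.
\end{remark}

\section{Construction of the lists for arbitrary sparsity}

We now look for a $\theta$-family with $1/\theta=\tO(n\gamma)$. The idea is to orthogonalize all rows against a random set $M$ of remembered rows, called a \emph{memory}. Few groups of rows remain coherent with a given group afterwards, so the relevant groups can be found by merging.

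For $M,C,D\subseteq[n]$, define
$$
\Pi_{M,C}=P_{M\cup C}-P_M,\qquad\rho_M(C,D)=\|\Pi_{M,C}\Pi_{M,D}\|_F .
$$
Thus $\Pi_{M,C}$ projects onto $Q_MV_C$, and $\rho_M(C,D)$ is the coherence between the groups $C$ and $D$ that is left after this orthogonalization. For $M=\emptyset$ and single rows, it is the absolute cosine appearing in $\delta(A)$.

Fix an integer $\Delta$ with $1\le\Delta\le n^{1/(s-1)}$, and put $q=\lceil n/\Delta\rceil$. We maintain collections $\mathcal G_1,\dots,\mathcal G_s$, where $\mathcal G_l$ consists of $l$-element subsets of $[n]$. Relative to these collections, call $C$ \emph{light} for $M$ if
\begin{equation}\label{light}
\sum_{D\in\mathcal G_l}\rho_M(C,D)^2\le H_l:=1+\frac{2s^3(1+\ln\kappa)|\mathcal G_l|}{q},\qquad l=1,\dots,s.
\end{equation}

\begin{algo}[Merging coherent groups]\label{A2}\

\noindent\textbf{Input:} $G$ or $A$, and $s$, $\kappa$, $\Delta$.

\noindent\textbf{Step 0:} Let $\mathcal G_1$ contain all singletons, and let the other collections be empty. Perform $s$ rounds of Steps 1--3.

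\noindent\textbf{Step 1:} Draw $R=\lceil(s+1)\log_2n\rceil$ independent memories as follows. Start from $M_0=\emptyset$. Obtain $M_{k+1}$ from $M_k$ by adjoining one uniformly random member of each nonempty $\mathcal G_l$. Return $M_T$, where $T$ is uniform in $\{0,\dots,q-1\}$.

\noindent\textbf{Step 2:} For each of these memories $M$, each $h\ge l$ with $h+l\le s$, and each $C\in\mathcal G_h$, find $\tO(H_l)$ candidates $D\in\mathcal G_l$. If $C$ is light for $M$, they must include every $D$ with $\rho_M(C,D)\ge1/(2s)$.

\noindent\textbf{Step 3:} At the end of the round, add $C\cup D$ to $\mathcal G_{h+l}$ for every candidate $D$ disjoint from $C$.

\noindent\textbf{Output:} A weighted dictionary $\mathcal D$. For every memory $M$ and every group $C$ available at the start of its round, it contains $\Pi_{M,C}$ with weight $\Delta^{s-|C|}$. For every memory $M$, it also contains the rank-one projectors onto an orthonormal basis of $V_M$, each with weight $1$.
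\end{algo}

\begin{remark}
(i) Let $E_MA$ be the matrix whose rows indexed by $M$ are the chosen basis of $V_M$, and whose row $i\notin M$ is $(Q_Ma_i)^\top$. Here $E_M$ is a partial Cholesky elimination, and it differs from the identity only in the $O(q)$ columns indexed by $M$. Stack the $sR$ matrices $E_M$ to form $E$. Every member of $\mathcal D$ is then a row projector of $\tilde A=EA$.

(ii) Orthogonalization against fixed rows is used in the subspace constrained Kaczmarz method \cite{LR}. Partial elimination followed by a sparse approximate inverse is used for kernel matrices in \cite{ZXHCX}. Dictionaries that represent sparse combinations without cancellation are studied for sparse regression in \cite{KKMR}. Lemma \ref{pin} below is a log-determinant form of the conditioning argument of \cite{Mo,RT}.
\end{remark}

\begin{lemma}\label{pin}
Fix the collections and a set $C$ with $|C|\le s$. A memory drawn in Step 1 satisfies, for every $l$,
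$$
\E\sum_{D\in\mathcal G_l}\rho_M(C,D)^2\le\frac{s(1+\ln\kappa)|\mathcal G_l|}{q}.
$$
\end{lemma}

\begin{proof}
Scale $A$ so that $\lambda_{\min}(G)=1$. Then $1\le\|Q_Ma_i\|^2\le\kappa$ whenever $i\notin M$. Since $\det G_{M\cup\{i\}}=\|Q_Ma_i\|^2\det G_M$, the potential
$$
\varphi(M)=\ln\det G_{M\cup C}-\ln\det G_M+|C\setminus M|
$$
lies in $[0,s(1+\ln\kappa)]$.

Let $i\notin M'$ and $u=Q_{M'}a_i/\|Q_{M'}a_i\|$. Adjoining $i$ to $M'$ lowers $\varphi$ by $-\ln(1-\|P_{M'\cup C}u\|^2)$ if $i\notin C$, and by $1+\ln\|Q_{M'}a_i\|^2$ if $i\in C$. In both cases the decrease is at least $\|P_{M'\cup C}u\|^2$. In particular, $\varphi$ is nonincreasing.

Now adjoin the elements of $D\setminus M$ to $M$ one at a time. The resulting vectors $u$ form an orthonormal basis of the range of $\Pi_{M,D}$. Each satisfies $\|\Pi_{M,C}u\|=\|P_{M\cup C}u\|\le\|P_{M'\cup C}u\|$, where $M'\supseteq M$ is the current set. Hence
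$$
\rho_M(C,D)^2\le\varphi(M)-\varphi(M\cup D).
$$
If $\mathcal G_l$ is nonempty, $M_{k+1}$ contains a uniform member of $\mathcal G_l$ independent of $M_k$. Therefore
$$
\frac1{|\mathcal G_l|}\E\sum_{D\in\mathcal G_l}\rho_{M_k}(C,D)^2\le\E[\varphi(M_k)-\varphi(M_{k+1})].
$$
Averaging over $0\le k<q$ completes the proof.
\end{proof}

Say that a memory $M$ \emph{resolves} $S\subseteq[n]$ if $S$ has a partition into groups from the round of $M$ such that all parts are light for $M$, and $\rho_M(C,D)<1/(2s)$ for distinct parts $C,D$. For $X\subseteq\mathcal D$, let $\wt(X)$ be the total weight of $X$.

\begin{lemma}\label{resolve}
Algorithm \ref{A2} can be implemented so that the following statements hold:
\begin{enumerate}
\item[{\rm(i)}] $|\mathcal G_l|=\tO(q\Delta^l)$ and $H_l=\tO(\Delta^l)$ in every round, and $\wt(\mathcal D)=\tO(n\Delta^{s-1})$;
\item[{\rm(ii)}] given $G$, the algorithm and the computation of $\tilde G$ cost $\tO(n^2q^{\omega-2})$; given a square $A$ instead, the algorithm and the computation of $\tilde A$ and of the small Gram matrices in \eqref{res} cost $\tO(n^2q^{\omega-2}+n^2\Delta^{s-1})$;
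\item[{\rm(iii)}] with probability $1-O(1/n)$, every nonempty $S$ with $|S|\le s$ is resolved by some memory.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Initially $|\mathcal G_1|=n\le q\Delta$. In one round, each pair $(h,l)$ adds $\tO(|\mathcal G_h|H_l)=\tO(q\Delta^{h+l})$ groups to $\mathcal G_{h+l}$. Induction over the $s$ rounds proves the first two bounds. The total weight is then $\tO(q\Delta^s)=\tO(n\Delta^{s-1})$.

(ii) Suppose that $G$ is given. Each of the matrices $E_M$, $AQ_MA^\top$ and $E_MGE_{M'}^\top$ costs $O(n^2q^{\omega-2})$. For a group $D$, an orthonormal basis of the range of $\Pi_{M,D}$ is then obtained in $O(1)$ operations, in the form $Q_MA^\top c$ with $c$ supported on $D$.

To implement Step 2, fix $M$ and $l\le s/2$. Stack these bases for all $D\in\mathcal G_l$ as the rows of $W=ZAQ_M$, where $Z$ has at most $l$ nonzero entries per row. If $u=Q_MA^\top c$ is a basis vector of a light group $C$, then $\|Wu\|^2\le H_l$ by \eqref{light}. If $\rho_M(C,D)\ge1/(2s)$, then for some such $u$ an entry of $Wu$ belonging to $D$ has modulus at least $1/(2s^2)$. So it suffices to apply Lemma \ref{sketch} to the vectors $2s^2Wu$, with $H=4s^4H_l$, $\delta=n^{-s-2}$ and a fresh $\Phi$ for each $(M,l)$. There are $O(n^s\log n)$ queries, so all those for light groups succeed with probability $1-O(1/n)$.

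The matrix $\Phi Z$ has $\tO(\Delta^l)=\tO(q)$ rows, because $l+1\le s-1$ and $\Delta^{s-1}\le n$. It is formed in $\tO(n^2)$ operations by sparsity. The product $(\Phi Z)(AQ_MA^\top)$ costs $\tO(n^2q^{\omega-2})$. Each vector $\Phi Wu$ is a combination of at most $s$ columns of this product. All queries together therefore cost $\tO(q\Delta^s)=\tO(n^2)$.

If only a square $A$ is given, compute the columns of $G$ indexed by $M$, then $E_M$ and $E_MA$. Form the product above as $((\Phi Z)(AQ_M))(AQ_M)^\top$. Each dense product involved has one dimension $\tO(q)$. The small Gram matrix of a group now costs $O(n)$, which adds $\tO(n^2\Delta^{s-1})$ in total.

(iii) Fix $S$ and start with its partition into singletons. At the start of a round, condition on the past, which determines the current partition. By Lemma \ref{pin}, Markov's inequality and a union bound over the parts and over $l$, one memory makes all parts light with probability at least $1/2$. Hence some memory of the round does so, except with probability $2^{-R}\le n^{-s-1}$.

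Take the first such memory. If it does not resolve $S$ with the current partition, two parts have coherence at least $1/(2s)$. Step 2, applied to the larger of them, finds the other, and their union is available in the next round. Merge these two parts. At most $s-1$ merges are possible, so $S$ is resolved by round $s$. A union bound over the rounds and the at most $n^s$ sets $S$ finishes the proof.
\end{proof}

The next lemma is the key step. It transfers the unknown preconditioner to $\mathcal D$, with coefficients controlled by the known weights.

\begin{lemma}\label{load}
Suppose that every nonempty set of size at most $s$ is resolved. Then there are numbers $\ell(\Pi)\ge0$ and $\Gamma=\tO(\gamma)$ such that
\begin{align}
\|e\|^2&\le\sum_{\Pi\in\mathcal D}\ell(\Pi)\|\Pi e\|^2,&&\forall e\in V,\label{l1}\\
\sum_{\Pi\in X}\ell(\Pi)&\le\Gamma\min\{n,\wt(X)\},&&\forall X\subseteq\mathcal D.\label{l2}
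\end{align}
\end{lemma}

\begin{proof}
For each vector $v_t$ of Lemma \ref{frame}, fix a memory $M(t)$ and a partition that resolve $S_t$. Write
$$
Q_{M(t)}v_t=\sum_Cv_{t,C},\qquad v_{t,C}\in Q_{M(t)}V_C,
$$
where $C$ runs over the parts. Distinct parts have coherence below $1/(2s)$, so $\sum_C\|v_{t,C}\|^2\le2\|v_t\|^2$. By the Cauchy--Schwarz inequality,
$$
\langle v_t,e\rangle^2\le(s+1)\Big(\langle v_t,P_{M(t)}e\rangle^2+\sum_C\|v_{t,C}\|^2\|\Pi_{M(t),C}e\|^2\Big).
$$
Give the coefficient $(s+1)\gamma$ to each rank-one projector coming from the basis of a memory, and put
$$
\ell(\Pi_{M,C})=(s+1)\sum_{t:\,M(t)=M}\|v_{t,C}\|^2,
$$
with $v_{t,C}=0$ when $C$ is not a part of $S_t$. Summing over $t$ and using both bounds of Lemma \ref{frame} gives \eqref{l1}. Since $\sum_t\|v_t\|^2\le\gamma n$, the coefficients add up to $\tO(\gamma n)$. To prove \eqref{l2}, it remains to show that
\begin{equation}\label{single}
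\ell(\Pi_{M,C})=\tO(\gamma\Delta^{s-|C|}).
\end{equation}

Fix $M$ and a $t$ with $M(t)=M$. For every part $C$ we have $\Pi_{M,C}v_t=v_{t,C}+\sum_{D\ne C}\Pi_{M,C}v_{t,D}$, and hence
$$
\|v_{t,C}\|\le\|\Pi_{M,C}v_t\|+\sum_{D\ne C}\rho_M(C,D)\|v_{t,D}\| .
$$
So either $\|v_{t,C}\|\le2\|\Pi_{M,C}v_t\|$, or another part $D$ satisfies
$$
0<\|v_{t,C}\|\le2s\rho_M(C,D)\|v_{t,D}\|<\|v_{t,D}\| .
$$
In the second case repeat the argument at $D$. The norms increase strictly, so no part is visited twice. We obtain distinct parts $C=C_0,C_1,\dots,C_r$, with $0\le r<s$, such that
\begin{equation}\label{path}
\|v_{t,C}\|^2\le4(2s)^{2s}\,\|\Pi_{M,C_r}v_t\|^2\prod_{i=1}^r\rho_M(C_{i-1},C_i)^2 .
\end{equation}
All these groups are light, and $|C_1|+\dots+|C_r|\le s-|C|$.

Bound the right side of \eqref{path} by its sum over all sequences of groups from the round of $M$ that start at $C$ and have these two properties. This set of sequences does not depend on $t$. For each sequence, Lemma \ref{frame} gives $\sum_t\|\Pi_{M,C_r}v_t\|^2\le s\gamma$. For prescribed sizes $l_1,\dots,l_r$, sum over $C_r,C_{r-1},\dots,C_1$ in this order. By \eqref{light}, the products add up to at most
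$$
H_{l_1}\cdots H_{l_r}=\tO(\Delta^{l_1+\dots+l_r})=\tO(\Delta^{s-|C|}).
$$
There are at most $2^s$ choices of the sizes, and \eqref{single} follows.
\end{proof}

\begin{theorem}\label{lists}
From the output of Algorithm \ref{A2} one can construct, in $\tO(n^2)$ operations and with probability $1-O(1/n)$, a $\theta$-family with $m,N=\tO(n)$ and $1/\theta=\tO(n\gamma)$.
\end{theorem}

\begin{proof}
All weights lie in $[1,n]$. Let $m=\lceil16n\ln(n|\mathcal D|)\rceil$, and put each $\Pi\in\mathcal D$ in each list independently with probability $\wt(\Pi)/n$. By Lemma \ref{resolve}(i) and Chernoff's bound, all lists have size $\tO(n)$ with probability $1-O(1/n)$. They are generated in $\tO(n^2)$ operations by sampling the geometric gaps between inclusions.

For $X\subseteq\mathcal D$ put $\mu(X)=\min\{1,\wt(X)/n\}$. A list meets $X$ with probability at least $1-\exp(-\wt(X)/n)\ge\mu(X)/2$. Hence fewer than $m\mu(X)/4$ lists meet $X$ with probability at most $\exp(-m\mu(X)/16)$. For $1\le|X|\le n$ this is at most $(n|\mathcal D|)^{-|X|}$, and these bounds add up to $O(1/n)$. A larger $X$ contains a subset of size $n$, for which $\mu=1$. Thus, with probability $1-O(1/n)$, \emph{every} $X$ is met by at least $m\mu(X)/4$ lists.

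For $e\in V$ and $y\ge0$, let $X_y=\{\Pi\in\mathcal D:\|\Pi e\|^2>y\}$. Lemmas \ref{resolve}(iii) and \ref{load} give
$$
\frac1m\sum_j\max_{\Pi\in\mathcal L_j}\|\Pi e\|^2\ge\frac14\int_0^\infty\mu(X_y)\,dy\ge\frac1{4n\Gamma}\sum_{\Pi\in\mathcal D}\ell(\Pi)\|\Pi e\|^2\ge\frac{\|e\|^2}{4n\Gamma}.
$$
We may assume $\Gamma\ge1$, so $\theta=1/(4n\Gamma)$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (iii)]
(i) Take $\Delta=\lfloor n^{1/(s-1)}\rfloor$. By Lemma \ref{resolve}(ii) and Theorem \ref{lists}, the setup costs $\tO(n^2q^{\omega-2})=\tO(n^{\omega-(\omega-2)/(s-1)})$. By Remarks \ref{cost}(iii) and \ref{doubling}, the solve takes $\tO(n\sqrt\gamma)$ iterations of average cost $\tO(n)$. Forming $Eb$, and converting the final coefficients by $E^\top$, costs $\tO(n^2)$.

(iii) Take $\Delta=\lfloor n^{(\omega-2)/(s+\omega-3)}\rfloor\le n^{1/(s-1)}$. Both terms in the second bound of Lemma \ref{resolve}(ii) are then $\tO(n^{\omega-(\omega-2)^2/(s+\omega-3)})$. Use lists of length one, repeating $\{\Pi\}$ exactly $\wt(\Pi)$ times. By Lemma \ref{load}, they form a $\theta$-family with
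$$
m=\wt(\mathcal D)=\tO(n^2),\qquad1/\theta=\Gamma\wt(\mathcal D)=\tO(\gamma n\Delta^{s-1}).
$$
Store the iterates explicitly. An iteration needs at most $s$ rows of $\tilde A$ and costs $O(n)$. A gradient costs $O(m+\tilde nn)=\tO(n^2)$. By Remark \ref{doubling}, the solve costs $\tO(n^2\Delta^{(s-1)/2}\sqrt\gamma)$, which is within the stated bound.
\end{proof}

\begin{remark}\label{sep}
Each increase of $s$ covers new systems. Take the $s$ vertices of a regular simplex inscribed in the unit sphere of $\R^{s-1}$, and append a small coordinate $\epsilon$ to each. Let $A$ be the direct sum of $n/s$ copies of this block. Then $\gamma_s=1$. If $e$ is an appended coordinate vector, then $\|P_Se\|=O(\epsilon)$ for all $|S|\le s-1$, because any $s-1$ vertices are independent. Lemma \ref{frame} with $s-1$ in place of $s$ gives $\gamma_{s-1}=\Omega(1/(n\epsilon^2))$. Moreover, $n-n/s$ singular values exceed the smallest one by a factor of order $1/\epsilon$. So bounded $\gamma_s$ implies neither bounded $\gamma_{s-1}$ nor a small number of spectral outliers.
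\end{remark}

\section{A nearly quadratic construction for three rows}

In this section $s=3$ and $\tilde A=A$. We use one list for each row $j$. Orthogonalizing against $a_j$, as in the two-subspace method, gives the set of $2n-2$ distinct points
$$
X_j=\big\{\pm Q_{\{j\}}a_i/\|Q_{\{j\}}a_i\|:\ i\ne j\big\}.
$$
We shall build on each $X_j$ a sparse graph whose path lengths approximate all distances. One distance can be read from $G$ in $O(1)$ operations, but there are order $n^3$ of them. Random projections would avoid inspecting them all, yet the usual way to generate $Ag$ for a standard Gaussian $g$ requires a factorization of $G$. The following lemma supplies a substitute.

\begin{lemma}\label{gibbs}
Let $\nu$ be a distribution, sampled in $O(n)$ operations, of vectors that have norm zero or one and are given as combinations of at most three rows. Given $G$, one can generate $Ag$ in $O(n^2)$ operations for a random vector $g$ with the following property. There is a random matrix $0\preceq W\preceq P_{[n]}$ such that, given $W$, the vector $g$ is centered Gaussian with covariance $P_{[n]}-W$, and $\E\langle u,Wu\rangle\le1/8$ for an independent $u\sim\nu$.
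\end{lemma}

\begin{proof}
Take independent $u_k\sim\nu$ and standard Gaussian numbers $\chi_k$. Put $Y_k=\mathrm{Id}-u_ku_k^\top$ and
$$
g_0=0,\quad g_k=Y_kg_{k-1}+\chi_ku_k,\qquad W_0=P_{[n]},\quad W_k=Y_kW_{k-1}Y_k .
$$
Updating $Ag_k$ costs $O(n)$, and the matrices $W_k$ are not computed. Given all the $u_k$, induction shows that $g_k$ is centered Gaussian with covariance $P_{[n]}-W_k$. Also $\operatorname{tr}W_{k-1}-\operatorname{tr}W_k=\langle u_k,W_{k-1}u_k\rangle$, and these decrements add up to at most $n$. Take $(g,W)=(g_T,W_T)$ with $T$ uniform in $\{0,\dots,8n-1\}$.
\end{proof}

For a finite set $X$ and $c\in X$, let $r(c)$ be the smallest radius of a closed ball around $c$ that contains at least half of $X$. Put $J=\lceil96\ln(2n)\rceil$. A \emph{thin piece} of an interval, for a list of $|X|$ numbers, is one of its $J$ equal open subintervals that contains at most $|X|/J$ of those numbers. Such a piece always exists.

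\begin{algo}[Simultaneous splitting]\label{A3}\

\noindent\textbf{Input:} $G$.

\noindent\textbf{Step 0:} Make each $X_j$ the root of a tree. Process all trees together, level by level. A node with at most two points is a leaf, and its points are joined by an edge. The other nodes of the current level are pending. Repeat Steps 1--3 until none is pending.

\noindent\textbf{Step 1:} Let $\nu$ be the law of $(\xi-\zeta)/\|\xi-\zeta\|$, where $X$ is a uniform pending node, $\xi,\zeta$ are independent uniform points of $X$, and $0/0=0$. Generate $Ag$ by Lemma \ref{gibbs}, and write $h(\xi)=\langle g,\xi\rangle$.

\noindent\textbf{Step 2:} In each pending node $X$, select $c$ uniformly. Let $h_-$ and $h_+$ be the $\lceil|X|/48\rceil$-th smallest and largest values of $h$ on $X$. If $h_+-h_-<r(c)/8$, leave $X$ pending.

\noindent\textbf{Step 3:} Otherwise split $X$. Join $c$ to all its other points. Choose a thin piece $(r_1,r_2)$ of $(r(c),2r(c))$ for the distances to $c$, and a thin piece $(h_1,h_2)$ of $(h_-,h_+)$ for the values of $h$. The children of $X$ are
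\begin{gather*}
\{\xi\in X:\|\xi-c\|>r_1\},\\
\{\xi\in X:\|\xi-c\|<r_2,\ h(\xi)<h_2\},\qquad\{\xi\in X:\|\xi-c\|<r_2,\ h(\xi)>h_1\}.
\end{gather*}
\textbf{Output:} For each edge on $X_j$, with endpoints coming from rows $i$ and $l$, put $P_{\{j,i,l\}}$ in $\mathcal L_j$.
\end{algo}

\begin{remark}
Projecting out some vectors to reduce a sparse search to a proximity problem is an idea of \cite{HIM}. Cuts with small overlap are familiar from nearest neighbor search \cite{In}. The recursion in Lemma \ref{gibbs} is the Gibbs sampler associated with Kaczmarz's method; see \cite{GS}. Here it is stopped without waiting for it to mix, and one sample serves all $n$ trees.
\end{remark}

\begin{lemma}\label{spanner}
With probability $1-O(1/n)$, Algorithm \ref{A3} takes $O(n^2\log^3n)$ operations, creates $O(n\log n)$ edges on each $X_j$, and connects any $\xi,\zeta\in X_j$ by a path of length at most $K\|\xi-\zeta\|$, where $K=O(\log^{3/2}n)$.
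\end{lemma}

\begin{proof}
Each child of $X$ has at most $47|X|/48$ points, so the depth is at most $48\ln(2n)$. The sizes of the three children add up to at most $(1+2/J)|X|$. Each level of a tree therefore has total size at most $6n$, which bounds the number of edges.

Consider one pass of Steps 1--3 and a uniform pending node $X$. Let $r_*=\min_{c\in X}r(c)>0$. For independent uniform $\xi,\zeta\in X$, we have $\|\xi-\zeta\|\ge r(\xi)\ge r_*$ with probability at least $1/2$. By Markov's inequality, their normalized difference $u$ satisfies $\langle u,Wu\rangle\le1/2$ with probability at least $3/4$. Both events hold with probability at least $1/4$. On their intersection $\langle g,u\rangle$ is conditionally Gaussian with variance at least $1/2$, so its modulus is at least $1/4$ with probability at least $2/3$. Hence
$$
\mathbb P\big(|h(\xi)-h(\zeta)|\ge r_*/4\big)\ge1/6 .
$$
With probability at least $1/12$ over $(X,g)$, more than $1/12$ of the ordered pairs of $X$ thus satisfy $|h(\xi)-h(\zeta)|\ge r_*/4$. Fewer than $|X|/24$ points have a value outside $[h_-,h_+]$, so in this case $h_+-h_-\ge r_*/4$. At least half of the points $c$ lie within $r_*$ of a minimizer of $r$, and they satisfy $r(c)\le2r_*$. Therefore $X$ is split with probability at least $1/24$.

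Each pass thus multiplies the expected number of pending nodes by at most $23/24$. A level has $O(n^2)$ such nodes, so $O(\log n)$ passes finish it, except with probability $n^{-2}$. Each pass costs $O(n^2\log n)$, which proves the time bound.

By the Gaussian tail bound and a union bound over $O(n^3)$ pairs and $O(\log^2n)$ passes, with probability $1-O(1/n)$ all the functions $h$ are $\Lambda$-Lipschitz on every $X_j$, for some $1\le\Lambda=O(\sqrt{\log n})$. Given distinct $\xi,\zeta\in X_j$, descend the tree as long as some child contains both. At a leaf they are joined directly.

At a split node, one of them, say $\xi$, has $\|\xi-c\|\le r_1\le2r(c)$. Then either $\|\zeta-c\|\ge r_2$, or $|h(\xi)-h(\zeta)|\ge h_2-h_1\ge r(c)/(8J)$. In both cases $\|\xi-\zeta\|\ge r(c)/(8J\Lambda)$. The path through $c$ has length at most
$$
4r(c)+\|\xi-\zeta\|\le(32J\Lambda+1)\|\xi-\zeta\| ,
$$
which completes the proof.
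\end{proof}

\begin{theorem}\label{three}
On the event of Lemma \ref{spanner}, the lists of Algorithm \ref{A3} form a $\theta$-family with $m=n$, $N=O(n\log n)$ and $1/\theta=O(n\gamma_3\log^3n)$.
\end{theorem}

\begin{proof}
Fix $e\in V$, and let $\mu_j=\max_{\Pi\in\mathcal L_j}\|\Pi e\|$. Every edge $\{\xi,\zeta\}$ on $X_j$ satisfies $|\langle\xi-\zeta,e\rangle|\le\mu_j\|\xi-\zeta\|$. Summing along paths gives the same bound, with $K\mu_j$, for all pairs in $X_j$.

Let $S=\{j,i,l\}$ have three elements, and let $\xi,\zeta\in X_j$ come from rows $i$ and $l$. The vectors $a_j$, $\xi-\zeta$ and $\xi-(-\zeta)$ form an orthogonal basis of $V_S$. Hence
$$
y_j:=\max_{S\ni j,\ |S|\le3}\|P_Se\|^2\le(1+2K^2)\mu_j^2 .
$$
Put $U_y=\{j:y_j>y\}$. By Lemma \ref{frame}, applied also to the projectors $P_{U_y}$,
$$
\|e\|^2\le\sum_t\|v_t\|^2\min_{j\in S_t}y_j=\int_0^\infty\sum_{t:\,S_t\subseteq U_y}\|v_t\|^2\,dy\le\gamma\int_0^\infty|U_y|\,dy=\gamma\sum_jy_j .
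$$
Thus \eqref{family} holds with $1/\theta=(1+2K^2)\gamma n$.
\end{proof}

Theorem \ref{main}(ii) now follows from Lemma \ref{spanner}, Theorem \ref{three}, and Remarks \ref{cost}(iii) and \ref{doubling}.

\section{Some concluding remarks}

Orthogonalizing a few rows against each other, the operation behind the two-subspace and inertial Kaczmarz methods, can recover the rate of the best preconditioner of any fixed sparsity, up to logarithmic factors. The required groups of rows can be found with a memory of $o(n)$ rows at a cost polynomially below $n^\omega$. For three rows and a given Gram matrix, they can be found in nearly quadratic time.

The results are operation counts in exact arithmetic for matrices of full row rank. The hidden factors grow quickly with $s$, and we make no claim about numerical stability or practical speed. It remains open whether a nearly quadratic setup exists for $s\ge4$, and whether Theorem \ref{main}(ii) holds when only $A$ is given.

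\begin{thebibliography}{00}

\bibitem{AZ} Allen-Zhu, Z., Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. \textbf{18}, (2018), 1--51.

\bibitem{BCPT} Boman, E.G., Chen, D., Parekh, O., Toledo, S., On factor width and symmetric H-matrices, Linear Algebra Appl. \textbf{405}, (2005), 239--248.

\bibitem{CJST} Carmon, Y., Jin, Y., Sidford, A., Tian, K., Variance reduction for matrix games, arXiv:1907.02056 (2019).

\bibitem{CCF} Charikar, M., Chen, K., Farach-Colton, M., Finding frequent items in data streams, Theoret. Comput. Sci. \textbf{312}, (2004), 3--15.

\bibitem{CM} Cormode, G., Muthukrishnan, S., What's hot and what's not: tracking most frequent items dynamically, ACM Trans. Database Syst. \textbf{30}, (2005), 249--278.

\bibitem{DHN} De Loera, J.A., Haddock, J., Needell, D., A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. \textbf{39}, (2017), S66--S87.

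\bibitem{DNRY} Derezi\'nski, M., Needell, D., Rebrova, E., Yang, J., Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673 (2025).

\bibitem{DS} Derezi\'nski, M., Sidford, A., Approaching optimality for solving dense linear systems with low-rank structure, Proc. SODA (2026).

\bibitem{GS} Goodman, J., Sokal, A.D., Multigrid Monte Carlo method. Conceptual foundations, Phys. Rev. D \textbf{40}, (1989), 2035--2071.

\bibitem{HIM} Har-Peled, S., Indyk, P., Mahabadi, S., Approximate sparse linear regression, Proc. ICALP (2018).

\bibitem{HWD} He, S., Wang, Z., Dong, Q.L., Inertial randomized Kaczmarz algorithms for solving coherent linear systems, arXiv:2306.08185 (2023).

\bibitem{In} Indyk, P., On approximate nearest neighbors under $\ell_\infty$ norm, J. Comput. System Sci. \textbf{63}, (2001), 627--638.

\bibitem{JLMSST} Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., Tian, K., Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265 (2023).

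\bibitem{KKMR} Kelner, J., Koehler, F., Meka, R., Rohatgi, D., Feature adaptation for sparse linear regression, Proc. NeurIPS (2023).

\bibitem{KY} Kolotilina, L.Yu., Yeremin, A.Yu., Factorized sparse approximate inverse preconditionings I. Theory, SIAM J. Matrix Anal. Appl. \textbf{14}, (1993), 45--58.

\bibitem{Li} Li, Z., ANITA: an optimal loopless accelerated variance-reduced gradient method, arXiv:2103.11333 (2021).

\bibitem{LR} Lok, J., Rebrova, E., A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation, Linear Algebra Appl. \textbf{698}, (2024), 220--260.

\bibitem{Mo} Montanari, A., Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, (2008), 385--403.

\bibitem{NW} Needell, D., Ward, R., Two-subspace projection method for coherent overdetermined systems, J. Fourier Anal. Appl. \textbf{19}, (2013), 256--269.

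\bibitem{RT} Raghavendra, P., Tan, N., Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012).

\bibitem{SV} Strohmer, T., Vershynin, R., A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. \textbf{15}, (2009), 262--278.

\bibitem{SHZX} Su, Y., Han, D., Zeng, Y., Xie, J., On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467 (2023).

\bibitem{XXZ} Xiang, R., Xie, J., Zhang, Q., Randomized block Kaczmarz with volume sampling: momentum acceleration and efficient implementation, arXiv:2503.13941 (2025).

\bibitem{ZXHCX} Zhao, S., Xu, T., Huang, H., Chow, E., Xi, Y., An adaptive factorized Nystr\"om preconditioner for regularized kernel matrices, SIAM J. Sci. Comput. \textbf{46}, (2024), A2351--A2376.

\end{thebibliography}
\end{document}
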